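\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\VV}{\mathcal V}
\newcommand{\AAA}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ty}{\widetilde y}
\newcommand{\tz}{\widetilde z}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
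\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{A restarted Douglas--Rachford method for equilibrium problems
under a necessary and sufficient qualification condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider equilibrium problems for the sum of two monotone bifunctions
on a closed convex subset $C$ of a Hilbert space. Brice\~no-Arias proved
that Douglas--Rachford splitting converges weakly to a solution when
$\spa(C-C)$ is closed. We show that splitting remains possible when
$\spa(C-C)$ is merely closed in some reflexive Banach space continuously
embedded in the Hilbert space. Under this condition a restarted
Douglas--Rachford method converges strongly to the solution nearest to
the starting point, although the Douglas--Rachford operator may have no
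fixed point. The condition is also necessary: on every set that violates
it, no deterministic method based on the two resolvents converges, even
weakly, to a solution of every solvable problem.
\end{abstract}

\noindent\textbf{Keywords:} Douglas--Rachford splitting, equilibrium
problem, qualification condition, reflexivity, strong convergence.

\noindent\textbf{MSC 2020:} 47J25, 90C33, 47H05, 46B10.

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$.
Minimization problems, saddle point problems, and variational
inequalities over $C$ are instances of the equilibrium problem
\cite{BO,CH}
\begin{equation}
\text{find}\quad x\in C\quad\text{such that}\quad
(\forall y\in C)\quad H(x,y)\geq0.
\end{equation}
We write $S_H$ for its set of solutions, and we work under the usual
hypotheses.

\begin{assumption}\label{a:1}
The bifunction $H\colon C\times C\to\RR$ has the following properties for
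all $x,y,z\in C$.
\begin{enumerate}
\item $H(x,x)=0$.
\item $H(x,y)+H(y,x)\leq0$.
\item $H(x,\cdot)$ is convex and lower semicontinuous.
\item $\limsup_{t\downarrow0}H((1-t)x+tz,y)\leq H(x,y)$.
\end{enumerate}
\end{assumption}

We are interested in the case when $H$ has two terms, each of which is
accessible through its own resolvent.

\begin{problem}\label{prob:1}
Let $F,G\colon C\times C\to\RR$ satisfy Assumption~\ref{a:1}, and suppose
that $S_{F+G}\neq\varnothing$. Find a point in $S_{F+G}$.
\end{problem}

Brice\~no-Arias \cite[Theorem~3.2]{BA} applied to this problem the
Douglas--Rachford iteration \cite{LM,Sv}
\begin{equation}\label{e:DR}
y_n=J_{\gamma G}x_n,\qquad z_n=J_{\gamma F}(2y_n-x_n),\qquad
x_{n+1}=x_n+\lambda_n(z_n-y_n),
\end{equation}
where $\gamma>0$, $0<\lambda_n<2$, and
$\sum_n\lambda_n(2-\lambda_n)=+\infty$. Allowing for errors in the
resolvents, he proved that $(y_n)_{n\in\NN}$ converges weakly to a
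solution if $\spa(C-C)$ is closed in $\HH$. This hypothesis always holds
in finite dimension. It fails for every infinite-dimensional compact set,
and for the balls of $H^1(0,1)$ or $L^p(0,1)$, $p>2$, viewed in
$L^2(0,1)$.

It has since been shown that Douglas--Rachford iterates need not converge
strongly \cite{BuC,BLW}, and strongly convergent variants are available
\cite[Section~4]{BCM}, \cite[Theorem~6.6]{Co}. These variants require a
fixed point of the Douglas--Rachford operator, that is, a multiplier in
$\HH$. No condition on $C$ weaker than that of \cite{BA} guarantees one
(Remark~\ref{r:nofix}). Without multipliers, Ryu, Liu, and Yin \cite{RLY}
study objective values in finite-dimensional convex minimization under
strong duality, and Lassonde and Nagesseur \cite{LN} obtain weak ergodic
convergence of a forward--backward scheme under growth conditions on
approximate multipliers. Other methods for Problem~\ref{prob:1} use
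averaging with vanishing steps \cite{Mo} or subgradients of the
bifunctions \cite{DL}.

Our purpose is to determine exactly the sets $C$ on which
Problem~\ref{prob:1} can always be solved by splitting. The answer is the
condition
\begin{equation}\label{e:Q}\tag{Q}
\begin{gathered}
\spa(C-C)\text{ is a closed subspace of a reflexive Banach space }\VV\\
\text{which is continuously embedded in }\HH.
\end{gathered}
\end{equation}
The hypothesis of \cite{BA} is the case $\VV=\HH$. Under \eqref{e:Q}, and
with no further assumption on $F$, $G$, or $S_{F+G}$, we construct a
restarted Douglas--Rachford method whose whole sequence of resolvent
values converges strongly to the solution nearest to the starting point
(Theorem~\ref{t:main}). Conversely, on \emph{every} set $C$ that violates
\eqref{e:Q}, \emph{every} deterministic method based on the resolvents
fails on some instance of Problem~\ref{prob:1} (Theorem~\ref{t:nec}). The
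iteration does have to be modified, since \eqref{e:DR} can fail on an
ellipsoid that satisfies \eqref{e:Q} (Proposition~\ref{p:DRfails}). To
our knowledge, neither direction of this characterization was known.

Section~\ref{s:2} attaches a Banach space to $C$ and shows that
multipliers always exist in its dual. The method and its convergence are
the subject of Section~\ref{s:3}, and the necessity of \eqref{e:Q} is
proved in Section~\ref{s:4}.

\medskip
\noindent\textbf{Notation and preliminaries}

\noindent
The scalar product and the norm of $\HH$ are $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$. We use standard notation and facts of convex analysis
\cite{BC}. In particular, $\Gamma_0(\HH)$ is the class of proper lower
semicontinuous convex functions, $f^*$ is the conjugate of $f$, and
$\iota_C$ and $P_C$ are the indicator function of $C$ and the projector
onto $C$.

Let $F$ satisfy Assumption~\ref{a:1}. Define
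$\AAA_F\colon\HH\to2^{\HH}$ by
\[
u\in\AAA_Fx\quad\Leftrightarrow\quad x\in C\ \text{ and }\
(\forall y\in C)\ \ F(x,y)\geq\scal{y-x}{u}.
\]
By \cite[Proposition~2.1]{BA} (see also \cite{AKT}), $\AAA_F$ is maximally
monotone, $S_F=\zer\AAA_F$, and the resolvent of $\gamma F$ is
$J_{\gamma F}=(\Id+\gamma\AAA_F)^{-1}$ for every $\gamma>0$. Hence $S_F$
is closed and convex, and $J_{\gamma F}$ and $2J_{\gamma F}-\Id$ are
nonexpansive on $\HH$. Assumption~\ref{a:1}(ii) gives
\begin{equation}\label{e:sub}
(\forall(x,u)\in\gra\AAA_F)(\forall c\in C)\quad
F(c,x)\leq\scal{x-c}{u}.
\end{equation}
Since $F(c,\cdot)$ has a continuous affine minorant,
\begin{equation}\label{e:minor}
(\forall c\in C)(\exists\,\kappa_c>0)(\forall x\in C)\quad
F(c,x)\geq-\kappa_c(1+\|x\|).
\end{equation}
We also need Minty's lemma: for every $p\in C$,
\begin{equation}\label{e:minty}
\big[(\forall c\in C)\ \ F(c,p)\leq0\big]\quad\Rightarrow\quad p\in S_F.
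\end{equation}
Indeed, for $y\in C$ and $c_t=(1-t)p+ty$, convexity gives
$0=F(c_t,c_t)\leq tF(c_t,y)$, and we divide by $t$ and let
$t\downarrow0$. These facts apply to $F+G$ as well, because
Assumption~\ref{a:1} is preserved by sums.

If $f,g\in\Gamma_0(\HH)$ and $\dom f=\dom g=C$, then
$F(x,y)=f(y)-f(x)$ and $G(x,y)=g(y)-g(x)$ satisfy Assumption~\ref{a:1}.
In this case $J_{\gamma F}=\prox_{\gamma f}$,
$J_{\gamma G}=\prox_{\gamma g}$, and $S_{F+G}$ is the set of minimizers
of $f+g$. We call this \emph{the instance $(f,g)$}.

\section{Banach spaces and equilibrium problems}\label{s:2}

Even when $\spa(C-C)$ is not closed in $\HH$, it is complete for a natural
stronger norm. We first describe this norm and then use it to measure
multipliers.

\subsection{The Banach space associated to the constraint set}

Fix $c_0\in C$ and set
\[
\XX=\spa(C-C),\qquad C_0=\{y\in C\mid\|y-c_0\|\leq1/2\},\qquad K=C_0-C_0.
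\]
For $h\in\HH$, let $\|h\|_C=\inf\{t>0\mid h\in tK\}\in[0,+\infty]$. We
call a Banach space $\VV$ \emph{admissible} if it is a vector subspace of
$\HH$, $\|\cdot\|\leq\|\cdot\|_\VV$ on $\VV$, and $\XX$ is a closed
subspace of $\VV$. Up to a rescaling of the norm, \eqref{e:Q} says that
some admissible space is reflexive.

\begin{lemma}\label{l:X}
The following hold.
\begin{enumerate}
\item $\|\cdot\|_C$ is lower semicontinuous on $\HH$,
$\XX=\bigcup_{t>0}tK=\bigcup_{t>0}t(C-C)$, and $(\XX,\|\cdot\|_C)$ is an
admissible Banach space with closed unit ball $K$.
\item If $\VV$ is admissible, then $\|\cdot\|_\VV$ and $\|\cdot\|_C$ are
equivalent on $\XX$, and there exists $\kappa>0$ such that
\begin{equation}\label{e:growth}
(\forall y,z\in C)\quad\|z-y\|_\VV\leq\kappa(1+\|y\|+\|z\|).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i). The set $K$ is convex, symmetric, weakly compact, and contained in
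the unit ball of $\HH$. Hence its gauge is lower semicontinuous,
dominates $\|\cdot\|$, and is a norm with closed unit ball $K$ on the
subspace $\bigcup_{t>0}tK$. Let $y,z\in C$ and
$t=\max\{1,2\|y-c_0\|,2\|z-c_0\|\}$. Then $c_0+(y-c_0)/t$ and
$c_0+(z-c_0)/t$ lie in $C_0$, so that
\begin{equation}\label{e:growth0}
\|z-y\|_C\leq\max\{1,2\|y-c_0\|,2\|z-c_0\|\}.
\end{equation}
This gives the formulas for $\XX$. A $\|\cdot\|_C$-Cauchy sequence
$(h_n)$ in $\XX$ converges in $\HH$ to some $h$. Given $\varepsilon>0$, we
have $h_n-h_m\in\varepsilon K$ for large $m$ and $n$, and therefore
$h_n-h\in\varepsilon K$ for large $n$. Thus $\XX$ is complete.

(ii). Both norms are complete on $\XX$ and dominate $\|\cdot\|$. They are
equivalent by the closed graph theorem, and \eqref{e:growth} follows from
\eqref{e:growth0}.
\end{proof}

From now on $\XX$ carries the norm $\|\cdot\|_C$, and $\XX^*$ is its dual.

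\begin{proposition}\label{p:Q}
The following are equivalent.
\begin{enumerate}
\item Condition \eqref{e:Q} holds.
\item $\XX$ is reflexive.
\item Every bounded sequence $(h_n)$ in $\XX$ such that $\|h_n\|\to0$
converges weakly to $0$ in $\XX$.
\item For every $\xi\in\XX^*$, the function $y\mapsto\xi(y-c_0)$ is
continuous on $C$ for the norm of $\HH$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i)$\Leftrightarrow$(ii). This follows from Lemma~\ref{l:X}, since closed
subspaces of reflexive spaces are reflexive.

(ii)$\Rightarrow$(iii). Every subsequence has a further subsequence which
converges weakly in $\XX$, hence weakly in $\HH$. Its limit must be $0$.

(iii)$\Rightarrow$(iv). If $y_n\to y$ in $C$, then $(y_n-y)$ is bounded in
$\XX$ by \eqref{e:growth0}, and so $\xi(y_n-y)\to0$.

(iv)$\Rightarrow$(ii). A continuous affine function on $C_0$ is weakly
continuous, because its sublevel and superlevel sets are closed and
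convex. Hence $y\mapsto y-c_0$ is continuous from $C_0$, with the weak
topology of $\HH$, to $\XX$, with its own weak topology. It follows that
$C_0-c_0$, and therefore the unit ball $K$, is weakly compact in $\XX$.
\end{proof}

\subsection{Multipliers associated to equilibrium problems}

In this subsection $F$ and $G$ satisfy Assumption~\ref{a:1}, and
\eqref{e:Q} is not assumed. The first result is the argument of
\cite[Theorem~2.2(ii)]{BA}, carried out in $\XX$ instead of $\HH$.

\begin{proposition}\label{p:mult}
Let $p\in S_{F+G}$. Then there exists $\xi\in\XX^*$ such that
\[
(\forall y,z\in C)\quad F(p,z)+G(p,y)\geq\xi(z-y).
\]
\end{proposition}

\begin{proof}
Set $f(h)=F(p,p+h)$ and $g(h)=G(p,p+h)$ for $h\in C-p$, and
$f=g=+\infty$ elsewhere in $\XX$. These functions are proper, convex, and
lower semicontinuous on $\XX$. They vanish at $0$, and $0$ minimizes
$f+g$. The Attouch--Brezis theorem \cite{AB} states that, for such
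functions on a Banach space, $\partial(f+g)=\partial f+\partial g$
whenever $\bigcup_{t>0}t(\dom f-\dom g)$ is a closed subspace. By
Lemma~\ref{l:X}(i), this set is $\XX$. Hence there exists
$\xi\in\partial f(0)$ with $-\xi\in\partial g(0)$. It remains to add
$F(p,z)\geq\xi(z-p)$ and $G(p,y)\geq-\xi(y-p)$.
\end{proof}

Given an admissible space $\VV$, we define a seminorm on $\HH$ by
\[
|v|_*=\sup\{\scal{h}{v}\mid h\in\XX,\ \|h\|_\VV\leq1\}\leq\|v\|.
\]
Approximate multipliers may be unbounded in $\HH$, but they are controlled
in this seminorm.

\begin{proposition}\label{p:bound}
Let $\VV$ be admissible. There exists $\kappa>0$ such that, for all
$(z,u)\in\gra\AAA_F$ and $(y,v)\in\gra\AAA_G$,
\[
|v|_*\leq\kappa\Big(1+\|y\|+\|z\|+\|u+v\|
+\max\big\{0,\scal{z}{u}+\scal{y}{v}\big\}\Big).
\]
\end{proposition}

\begin{proof}
Denote the expression in parentheses by $\Theta$. For $c,c'\in C$,
\eqref{e:sub} and \eqref{e:minor} give
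\begin{align*}
\scal{c-c'}{v}
&=\scal{c-y}{v}+\scal{c'-z}{u}+\scal{z}{u}+\scal{y}{v}-\scal{c'}{u+v}\\
&\leq-G(c,y)-F(c',z)+\scal{z}{u}+\scal{y}{v}+\|c'\|\,\|u+v\|
\leq\kappa_{c,c'}\Theta,
\end{align*}
where $\kappa_{c,c'}$ does not depend on $(z,u,y,v)$. Since $C-C$ is
symmetric and spans $\XX$, the functionals $\scal{\cdot}{v}/\Theta$ form a
pointwise bounded family in $\XX^*$. We conclude by the uniform
boundedness principle.
\end{proof}

\begin{remark}\label{r:nofix}
Whenever $\XX$ is not closed in $\HH$, there are solvable problems on $C$
with no multiplier in $\HH$. Indeed, by the closed range theorem, the
range of the map $\HH\to\XX^*\colon u\mapsto\scal{\cdot}{u}$ is not
closed. Take $\xi$ in its closure but outside it. On bounded subsets of
$C$, the function $y\mapsto\xi(y-c_0)$ is a uniform limit of continuous
functions. Hence $F(x,y)=\xi(y-x)$ and $G=-F$ satisfy
Assumption~\ref{a:1}, and $S_{F+G}=C$. If $u\in\AAA_Fp$ and
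$-u\in\AAA_Gp$, then $\xi=\scal{\cdot}{u}$ on $C-p$, and so on $\XX$,
which is impossible. Thus $\zer(\AAA_F+\AAA_G)=\varnothing$, and the
Douglas--Rachford operator has no fixed point.
\end{remark}

\section{Algorithm and convergence}\label{s:3}

Our method runs in cycles. Each cycle applies Halpern's iteration
\cite{Ha} to the Douglas--Rachford operator of a problem with a Tikhonov
term. It ends when a convex combination of its residuals is small in
$\VV$, and the next cycle starts from the same convex combination of the
iterates.

Several of these ingredients are known. Tikhonov terms in
Douglas--Rachford splitting appear in \cite{ACT,BCM,WW}. The quantity
$W_n$ below comes from the analysis of Halpern's iteration in
\cite{Di,Li}, and restarts of that iteration are used in linear
programming \cite{LY}. Convex weights serve as accuracy certificates in
\cite{NOR}. A feasibility test in a norm stronger than that of the penalty
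occurs in an augmented Lagrangian method for state constrained control
\cite{KW}. Our contribution is to show that \eqref{e:Q} makes the test
attainable, and that passing it controls every iterate of the next cycle
without a multiplier in $\HH$.

We begin with one cycle, in normalized form. We shall use the following
identity, valid for all $c,r,x,y,z\in\HH$:
\begin{equation}\label{e:id}
\scal{z-c}{2y-x-z-r}+\scal{y-c}{x-y}
=\scal{c-x}{z-y}-\|z-y\|^2-\scal{z-c}{r}.
\end{equation}

\begin{proposition}\label{p:cycle}
Let $F$ and $G$ satisfy Assumption~\ref{a:1}, and let $\VV$ be admissible.
Let $s\in\HH$, $\lambda\in\left]0,2\right]$, and
$\sigma,\eta\in\left]0,1\right]$, and set $\varepsilon=\eta/(1+\|s\|)$.
Let $a_n,b_n\in\VV$ satisfy
$\|a_n\|_\VV+\|b_n\|_\VV\leq\varepsilon/(n+1)^3$. Set $x_0=s$ and
\begin{equation}\label{e:cycle}
(\forall n\in\NN)\quad
\begin{cases}
y_n=J_Gx_n+b_n\\[1mm]
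z_n=J_{\frac{1}{1+\sigma}F}\Big(\dfrac{2y_n-x_n}{1+\sigma}\Big)+a_n\\[3mm]
x_{n+1}=\dfrac{s}{n+2}+\dfrac{n+1}{n+2}\big(x_n+\lambda(z_n-y_n)\big).
\end{cases}
\end{equation}
Write $\ty_n=y_n-b_n$, $\tz_n=z_n-a_n$, $d_n=\tz_n-\ty_n$, and
$w_n=z_n-y_n$. Then the following hold for every $n\in\NN$, with a
constant $\kappa$ that depends only on $C$, $F$, $G$, and $\VV$.
\begin{enumerate}
\item $\scal{x_n-s}{d_n}\geq\frac{\lambda n}{2}\|w_n\|^2-\kappa\eta$.
\item For every $c\in C$,
\begin{multline*}
F(c,\tz_n)+G(c,\ty_n)+\|d_n\|^2+\tfrac{\lambda n}{2}\|w_n\|^2
+\sigma\scal{\tz_n-c}{\tz_n}\\
\leq\scal{c-s}{d_n}+\kappa\eta(1+\|\tz_n-c\|).
\end{multline*}
\item $|x_n|_*\leq\kappa(1+|s|_*)(1+\|\tz_n\|+\|d_n\|)$.
\end{enumerate}
Moreover, $\|w_n\|\to0$ and, if $\VV$ is reflexive, $(w_n)_{n\in\NN}$
converges weakly to $0$ in $\VV$.
\end{proposition}

\begin{proof}
The value of $\kappa$ may increase from line to line. Set
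\begin{equation}\label{e:uv}
r_n=\sigma\tz_n-2b_n,\qquad u_n=2\ty_n-x_n-\tz_n-r_n,\qquad
v_n=x_n-\ty_n.
\end{equation}
By \eqref{e:cycle}, $(\tz_n,u_n)\in\gra\AAA_F$ and
$(\ty_n,v_n)\in\gra\AAA_G$.

(i). The operator $J\colon x\mapsto J_{\frac1{1+\sigma}F}(x/(1+\sigma))$
is the resolvent of $\AAA_F+\sigma\Id$. Set $D=J\circ(2J_G-\Id)-J_G$. Then
\[
T=\Id+2D=(2J-\Id)\circ(2J_G-\Id)
\]
is nonexpansive, and hence so are $D$ and $\Id+\lambda D$. Fix
$(z,u)\in\gra\AAA_F$. Since $z=J((1+\sigma)z+u)$, we have
$\|D0\|\leq3\|z\|+\|u\|+3\|J_G0\|$, and so $\|Ds\|\leq\kappa(1+\|s\|)$.
The error $e_n=w_n-Dx_n$ satisfies
\[
\|e_n\|\leq\|a_n\|+3\|b_n\|\leq3\varepsilon/(n+1)^3.
\]
The nonexpansiveness of $\Id+\lambda D$ gives
$\|x_{n+1}-s\|\leq\|x_n-s\|+\lambda\|Ds\|+\lambda\|e_n\|$, whence
\begin{equation}\label{e:lin}
\|x_n-s\|\leq\kappa n(1+\|s\|).
\end{equation}
Write $\Delta x_n=x_{n+1}-x_n$, and define $\Delta w_n$ and $\Delta e_n$
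likewise. Since $\Delta x_n+2\Delta w_n=Tx_{n+1}-Tx_n+2\Delta e_n$,
\eqref{e:lin} yields
\begin{align}
\scal{\Delta x_n}{\Delta w_n}+\|\Delta w_n\|^2
&=\tfrac14\big(\|\Delta x_n+2\Delta w_n\|^2-\|\Delta x_n\|^2\big)
\nonumber\\
&\leq\|\Delta e_n\|\big(\|\Delta x_n\|+\|\Delta e_n\|\big)
\leq\frac{\kappa\eta}{(n+1)^2}.\label{e:coco}
\end{align}
On the other hand, by \eqref{e:cycle},
\[
\Delta x_n=\lambda w_n-\frac{x_{n+1}-s}{n+1}
=\frac{(n+1)\lambda w_n-(x_n-s)}{n+2}.
\]
Set $W_n=(n+1)\big(\frac{\lambda n}{2}\|w_n\|^2-\scal{x_n-s}{w_n}\big)$.
Using the first expression in $\scal{\Delta x_n}{w_{n+1}}$ and the second
in $\scal{\Delta x_n}{w_n}$, we obtain
\[
W_{n+1}-W_n=(n+1)(n+2)\Big(\scal{\Delta x_n}{\Delta w_n}
+\tfrac\lambda2\|\Delta w_n\|^2\Big).
\]
By \eqref{e:coco} and $\lambda\leq2$, this is at most $\kappa\eta$. As
$W_0=0$, we get $W_n\leq\kappa n\eta$, and so
$\scal{x_n-s}{w_n}\geq\frac{\lambda n}{2}\|w_n\|^2-\kappa\eta$. Finally,
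$w_n-d_n=a_n-b_n$, and \eqref{e:lin} gives
$|\scal{x_n-s}{w_n-d_n}|\leq\kappa\eta$.

(ii). For every $c\in\HH$, it follows from \eqref{e:id}, (i), and
$\|b_n\|\leq\eta$ that
\begin{multline}\label{e:pair}
\scal{\tz_n-c}{u_n}+\scal{\ty_n-c}{v_n}
=\scal{c-x_n}{d_n}-\|d_n\|^2-\scal{\tz_n-c}{r_n}\\
\leq\scal{c-s}{d_n}-\|d_n\|^2-\tfrac{\lambda n}{2}\|w_n\|^2
-\sigma\scal{\tz_n-c}{\tz_n}+\kappa\eta(1+\|\tz_n-c\|).
\end{multline}
For $c\in C$, the left-hand side is at least $F(c,\tz_n)+G(c,\ty_n)$ by
\eqref{e:sub}.

(iii). Taking $c=0$ in \eqref{e:pair} and using \eqref{e:growth}, we get
\[
\scal{\tz_n}{u_n}+\scal{\ty_n}{v_n}
\leq|s|_*\|d_n\|_\VV+\kappa(1+\|\tz_n\|)
\leq\kappa(1+|s|_*)(1+\|\tz_n\|+\|d_n\|).
\]
Moreover, $\|u_n+v_n\|=\|d_n+r_n\|\leq\|d_n\|+\|\tz_n\|+2$. The claim
follows from Proposition~\ref{p:bound} and
$|x_n|_*\leq|v_n|_*+\|\ty_n\|$.

To prove the last assertion, fix $c\in C$. By (ii) and \eqref{e:minor},
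there exists $\kappa'$, independent of $n$, such that
\[
\|d_n\|^2+\sigma\|\tz_n\|^2+\tfrac{\lambda n}{2}\|w_n\|^2
\leq\kappa'(1+\|\tz_n\|+\|d_n\|).
\]
Hence $(d_n)$, $(\tz_n)$, and $(n\|w_n\|^2)$ are bounded. Thus
$\|w_n\|\to0$ and $\|d_n\|\to0$, and $(d_n)$ is bounded in $\XX$ by
\eqref{e:growth0}. If $\VV$ is reflexive, Proposition~\ref{p:Q} shows that
$(d_n)$ converges weakly to $0$ in $\XX$, hence in $\VV$. So does $(w_n)$,
because $\|w_n-d_n\|_\VV\to0$.
\end{proof}

We can now state the method and our main result.

\begin{theorem}\label{t:main}
In Problem~\ref{prob:1}, suppose that \eqref{e:Q} holds, and let $\VV$ be
a reflexive admissible space. Let $\gamma>0$, let $(\lambda_k)_{k\in\NN}$
lie in $\left]0,2\right]$, and let $(\sigma_k)_{k\in\NN}$ and
$(\eta_k)_{k\in\NN}$ be sequences in $\left]0,1\right]$ such that
\begin{equation}\label{e:par}
\sigma_k\to0,\qquad\sigma_{k+1}/\sigma_k\to1,\qquad\eta_k/\sigma_k\to0.
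\end{equation}
Let $q\in\HH$ and $s_0=q$. In cycle $k\in\NN$, set
$\varepsilon_k=\eta_k/(1+\|s_k-q\|)$ and $x_{k,0}=s_k$, and iterate, for
$n=0,1,\ldots$,
\begin{equation}\label{e:alg}
\begin{cases}
y_{k,n}=J_{\gamma G}x_{k,n}+b_{k,n}\\[1mm]
z_{k,n}=J_{\frac{\gamma}{1+\sigma_k}F}
\Big(\dfrac{2y_{k,n}-x_{k,n}+\sigma_kq}{1+\sigma_k}\Big)+a_{k,n}\\[3mm]
x_{k,n+1}=\dfrac{s_k}{n+2}+\dfrac{n+1}{n+2}
\big(x_{k,n}+\lambda_k(z_{k,n}-y_{k,n})\big),
\end{cases}
\end{equation}
where $a_{k,n},b_{k,n}\in\VV$ and
$\|a_{k,n}\|_\VV+\|b_{k,n}\|_\VV\leq\varepsilon_k/(n+1)^3$. End the cycle
at any index $N_k$ for which there are weights $\omega_{k,n}\geq0$ with
\begin{equation}\label{e:test}
\sum_{n=0}^{N_k}\omega_{k,n}=1\quad\text{and}\quad
\bigg\|\sum_{n=0}^{N_k}\omega_{k,n}(z_{k,n}-y_{k,n})\bigg\|_\VV
\leq\varepsilon_k,
\end{equation}
and set $s_{k+1}=\sum_{n=0}^{N_k}\omega_{k,n}x_{k,n}$. Then the following
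hold.
\begin{enumerate}
\item In every cycle, \eqref{e:test} can be satisfied for all sufficiently
large $N_k$.
\item Let $p=P_{S_{F+G}}q$. For every choice of the indices $N_k$ and of
the weights in \eqref{e:test},
\[
\lim_{k\to+\infty}\ \max_{0\leq n\leq N_k}
\big(\|y_{k,n}-p\|+\|z_{k,n}-p\|\big)=0.
\]
Thus the points $y_{k,n}$ and $z_{k,n}$, listed in the order in which they
are computed, converge strongly to $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
After translating by $-q$ and multiplying $F$ and $G$ by $\gamma$, we may
assume that $q=0$ and $\gamma=1$. Each cycle is then an initial segment of
\eqref{e:cycle}. We use the notation of Proposition~\ref{p:cycle} with an
additional index $k$. Below, $\kappa$ denotes constants that are
independent of the cycle and of the position in it.

(i). By Proposition~\ref{p:cycle}, the residuals of a cycle which is not
stopped converge weakly to $0$ in $\VV$. By Mazur's lemma, some finite
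convex combination of them has $\VV$-norm at most $\varepsilon_k$. For
larger $N_k$, add zero weights.

(ii). We first prove that the averages converge, and then pass to the
individual iterates. Sums over $n$ run from $0$ to $N_k$.

\emph{Step 1: the averages.} Set
\[
\bar y_k=\sum_n\omega_{k,n}\ty_{k,n}\in C,\qquad
\bar z_k=\sum_n\omega_{k,n}\tz_{k,n}\in C,\qquad
\bar d_k=\bar z_k-\bar y_k\in\XX,
\]
\[
\zeta_k=\Big(\sum_n\omega_{k,n}\|\tz_{k,n}\|^2\Big)^{1/2},\qquad
\delta_k=\Big(\sum_n\omega_{k,n}\|d_{k,n}\|^2\Big)^{1/2}.
\]
Then $\|\bar z_k\|\leq\zeta_k$. By \eqref{e:test} and the bound on the
errors,
\begin{equation}\label{e:dbar}
\|\bar d_k\|\leq\|\bar d_k\|_\VV\leq\frac{2\eta_k}{1+\|s_k\|}.
\end{equation}
Average Proposition~\ref{p:cycle}(ii) with the weights $\omega_{k,n}$. By
\eqref{e:dbar} and the convexity of $F(c,\cdot)$ and $G(c,\cdot)$, we
obtain, for every $c\in C$,
\begin{equation}\label{e:avg}
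F(c,\bar z_k)+G(c,\bar y_k)+\delta_k^2
+\sigma_k\big(\zeta_k^2-\|c\|\zeta_k\big)
\leq\kappa\eta_k(1+\|c\|+\zeta_k).
\end{equation}
Proposition~\ref{p:mult}, Lemma~\ref{l:X}(ii), and \eqref{e:dbar} give
$F(p,\bar z_k)+G(p,\bar y_k)\geq\xi(\bar d_k)\geq-\kappa\eta_k$. Hence
\eqref{e:avg} with $c=p$ yields
\[
\frac{\delta_k^2}{\sigma_k}+\zeta_k^2
\leq\|p\|\zeta_k+\kappa\frac{\eta_k}{\sigma_k}(1+\zeta_k).
\]
In view of \eqref{e:par},
\begin{equation}\label{e:bdd}
(\zeta_k)\text{ and }(\delta_k)\text{ are bounded},\qquad
\limsup\|\bar z_k\|\leq\limsup\zeta_k\leq\|p\|.
\end{equation}
Let $\widehat p\in C$ be the weak limit of a subsequence of $(\bar z_k)$.
By \eqref{e:dbar}, the corresponding subsequence of $(\bar y_k)$ has the
same weak limit. Since $F(c,\cdot)$ and $G(c,\cdot)$ are weakly lower
semicontinuous, \eqref{e:avg} gives
$F(c,\widehat p)+G(c,\widehat p)\leq0$ for every $c\in C$. Thus
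$\widehat p\in S_{F+G}$ by \eqref{e:minty}. Moreover,
$\|\widehat p\|\leq\|p\|$, and $p$ is the unique solution of least norm,
so $\widehat p=p$. Therefore $\bar z_k\rightharpoonup p$ and, by
\eqref{e:bdd},
\begin{equation}\label{e:zbar}
\|\bar z_k-p\|\to0.
\end{equation}

\emph{Step 2: the iterates of the next cycle.} Fix $k\in\NN$ and
$m\in\{0,\ldots,N_{k+1}\}$. Write
\[
x=x_{k+1,m},\qquad\tz=\tz_{k+1,m},\qquad d=d_{k+1,m},\qquad
\theta_k=\eta_k+\eta_{k+1}.
\]
Averaging Proposition~\ref{p:cycle}(iii) over cycle $k$ and using
\eqref{e:bdd}, we get
\[
|s_{k+1}|_*\leq\kappa(1+|s_k|_*)(1+\zeta_k+\delta_k)
\leq\kappa(1+\|s_k\|).
\]
Proposition~\ref{p:cycle}(iii), now applied to cycle $k+1$, gives
$|x-s_k|_*\leq\kappa(1+\|s_k\|)(1+\|\tz\|+\|d\|)$. Together with
\eqref{e:dbar}, this shows that
\begin{equation}\label{e:cross}
|\scal{x-s_k}{\bar d_k}|\leq|x-s_k|_*\|\bar d_k\|_\VV
\leq\kappa\eta_k(1+\|\tz\|+\|d\|).
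\end{equation}
By the definition of $s_{k+1}$,
\[
\sum_n\omega_{k,n}\scal{x-x_{k,n}}{d-d_{k,n}}
=\scal{x-s_{k+1}}{d}+\sum_n\omega_{k,n}\scal{x_{k,n}-s_k}{d_{k,n}}
-\scal{x-s_k}{\bar d_k}.
\]
Proposition~\ref{p:cycle}(i), applied to cycles $k+1$ and $k$, bounds the
first two terms on the right from below by $-\kappa\eta_{k+1}$ and
$-\kappa\eta_k$. Hence, by \eqref{e:cross},
\begin{equation}\label{e:lower}
\sum_n\omega_{k,n}\scal{x-x_{k,n}}{d-d_{k,n}}
\geq-\kappa\theta_k(1+\|\tz\|+\|d\|).
\end{equation}

Next, apply \eqref{e:id} with $c=0$ to the differences between the vectors
$(r,x,\ty,\tz)$ of index $(k+1,m)$ and those of index $(k,n)$. By
\eqref{e:uv} and the monotonicity of $\AAA_F$ and $\AAA_G$, the left-hand
side is nonnegative. Therefore
\[
\|d-d_{k,n}\|^2+\scal{\tz-\tz_{k,n}}{\sigma_{k+1}\tz-\sigma_k\tz_{k,n}}
\leq-\scal{x-x_{k,n}}{d-d_{k,n}}+2\theta_k\|\tz-\tz_{k,n}\|.
\]
The left-hand side of this inequality is a convex function of
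$(d_{k,n},\tz_{k,n})$. Averaging and using \eqref{e:lower} and
\eqref{e:bdd}, we obtain
\[
\|d-\bar d_k\|^2+\sigma_{k+1}\|\tz-\bar z_k\|^2
\leq(\sigma_k-\sigma_{k+1})\scal{\tz-\bar z_k}{\bar z_k}
+\kappa\theta_k(1+\|\tz\|+\|d\|).
\]
Set $\tau=(\|d-\bar d_k\|^2+\|\tz-\bar z_k\|^2)^{1/2}$. Since
$\sigma_{k+1}\leq1$ and $(\bar z_k)$ and $(\bar d_k)$ are bounded,
\[
\tau^2\leq\beta_k(1+\tau),\qquad\text{where}\quad
\beta_k=\kappa\,\frac{|\sigma_k-\sigma_{k+1}|+\theta_k}{\sigma_{k+1}}.
\]
Thus $\tau\leq\beta_k+\sqrt{\beta_k}$. This bound is independent of $m$,
and it tends to $0$ by \eqref{e:par}. In view of \eqref{e:dbar} and
\eqref{e:zbar}, $\tz_{k+1,m}\to p$ and $d_{k+1,m}\to0$ uniformly in $m$.
Since the errors in cycle $k+1$ have norm at most $\eta_{k+1}$, the proof
is complete.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item One may take $\sigma_k=1/(k+1)$ and $\eta_k=1/(k+1)^2$, whatever $F$
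and $G$ are. The resolvent parameters stay in $[\gamma/2,\gamma]$, and the
Peaceman--Rachford choice $\lambda_k=2$ is allowed.
\item In the setting of \cite{BA}, one takes $\VV=\HH$. By
Proposition~\ref{p:cycle}, the last residual alone then passes the test
\eqref{e:test} after finitely many steps. In general, the test is a convex
minimization over a finite-dimensional simplex which requires no further
resolvent. It is a quadratic program when $\VV$ is a Hilbert space.
\item Our condition on the errors is more restrictive than the weighted
summability used in \cite{BA}. We claim no rate of convergence and no
bound on the lengths of the cycles.
\end{enumerate}
\end{remark}

\section{Necessity of the qualification condition}\label{s:4}

A \emph{splitting method on $C$} is a deterministic rule of the following
kind. At step $n\in\NN$, on the basis of the previous answers, it selects
one of the symbols $F$ and $G$, a number $\gamma_n>0$, and a point
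$x_n\in\HH$. It receives the answer $J_{\gamma_nF}x_n$ or
$J_{\gamma_nG}x_n$, and it returns a point $o_n\in\HH$ which is a function
of the answers received so far. The rule may depend on $C$ in any way. It
need not be continuous or computable, and its memory is unlimited.
Vanishing steps, ergodic averages, and projections onto $C$ are therefore
allowed. The method \emph{solves} an instance of Problem~\ref{prob:1} if
$(o_n)_{n\in\NN}$ converges weakly to a point in $S_{F+G}$.

We first build instances whose solutions lie on a segment. Suppose that
$C$ contains $p_0=0$ and a point $p_1\neq0$, so that $C\subset\XX$, and
set $\pi=\scal{\cdot}{p_1}/\|p_1\|^2$. Fix $\rho>0$. By \eqref{e:growth0},
there exists $\mu\geq1$ such that $M=\mu(1+\|\cdot\|^2)$ satisfies
$1+\rho\|\cdot\|_C\leq M$ on $C$. Set
\begin{equation}\label{e:g}
g\colon y\mapsto\iota_C(y)+(\rho+1)\min_{0\leq t\leq1}\|y-tp_1\|_C.
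\end{equation}
By Lemma~\ref{l:X}(i) and the compactness of $[0,1]$, we have
$g\in\Gamma_0(\HH)$ and $\dom g=C$.

Let $E\subset C\times[-1,1]$ be nonempty, at most countable, and compact
in $\HH\times\RR$. Let $f_E$ be the largest lower semicontinuous convex
function on $\HH$ such that $f_E\leq M$ on $C$ and $f_E(h)\leq\alpha$ for
all $(h,\alpha)\in E$. Since $\iota_C-1\leq f_E\leq\iota_C+M$, we have
$f_E\in\Gamma_0(\HH)$ and $\dom f_E=C$. Its conjugate is
\begin{equation}\label{e:conj}
f_E^*(u)=\max\Big\{(M+\iota_C)^*(u),\
\max_{(h,\alpha)\in E}\big(\scal{h}{u}-\alpha\big)\Big\}.
\end{equation}

\begin{lemma}\label{l:inst}
Suppose that $E$ contains $(p_0,\varphi_0)$ and $(p_1,\varphi_1)$, and
that there exists $\xi\in\XX^*$ such that
\begin{equation}\label{e:supp}
\|\xi\|_{\XX^*}\leq\rho,\qquad\xi(p_1)=\varphi_1-\varphi_0,\qquad
(\forall(h,\alpha)\in E)\ \ \varphi_0+\xi(h)\leq\alpha.
\end{equation}
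Let $r\in\{0,1\}$. If $\varphi_r\leq\varphi_{1-r}$, then $p_r$ minimizes
$f_E+g$. If $\varphi_r<\varphi_{1-r}$, it is the only minimizer.
\end{lemma}

\begin{proof}
Set $\ell=\varphi_0+\xi$. Then $\ell\leq M$ on $C$. We claim that
$\ell\leq f_E$ on $C$. This needs a proof, because $\ell$ may be
discontinuous for the norm of $\HH$.

Since $E$ is compact, $\overline{\conv}\,E$ is compact, and each of its
points is the barycenter of a probability measure on $E$
\cite[Proposition~1.2]{Ph}. Since $E$ is countable, such a point has the
form $\sum_it_i(h_i,\alpha_i)$, with $(h_i,\alpha_i)\in E$, $t_i\geq0$,
and $\sum_it_i=1$. The points $h_i$ are bounded in $\XX$ by
\eqref{e:growth0}, so $\sum_it_ih_i$ also converges in $\XX$. Hence
\begin{equation}\label{e:bary}
(\forall(h,\alpha)\in\overline{\conv}\,E)\quad\ell(h)\leq\alpha.
\end{equation}
Let $y\in C$. The epigraph of $f_E$ is the closed convex hull of the union
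of $E+(\{0\}\times\left[0,+\infty\right[)$ and the epigraph of
$M+\iota_C$. Thus there are $t_n\in[0,1]$, $c_n\in C$, and
$(h_n,\alpha_n)\in\conv E$ such that
\[
(1-t_n)h_n+t_nc_n\to y,\qquad
\limsup\big((1-t_n)\alpha_n+t_nM(c_n)\big)\leq f_E(y).
\]
We may assume that $t_n\to t$ and
$(h_n,\alpha_n)\to(h,\alpha)\in\overline{\conv}\,E$. If $t=0$, then
$\|t_nc_n\|^2\leq t_n\cdot t_nM(c_n)\to0$, so $y=h$ and
$f_E(y)\geq\alpha\geq\ell(y)$ by \eqref{e:bary}. If $t>0$, then $(c_n)$
converges to some $c\in C$, $y=(1-t)h+tc$, and
$f_E(y)\geq(1-t)\alpha+tM(c)\geq\ell(y)$. This proves the claim.

Now let $y\in C$ and let $t$ attain the minimum in \eqref{e:g}. Then
\[
f_E(y)+g(y)\geq\ell(y)+(\rho+1)\|y-tp_1\|_C
\geq(1-t)\varphi_0+t\varphi_1+\|y-tp_1\|_C.
\]
Since $f_E(p_r)+g(p_r)\leq\varphi_r$, both assertions follow.
\end{proof}

The next proof is a resisting oracle argument, in the sense of Nemirovski
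and Yudin \cite{NY}. When \eqref{e:Q} fails, the values $\varphi_0$ and
$\varphi_1$ can be encoded as limits of nondecreasing sequences, of which
each resolvent evaluation reveals only finitely many terms.

\begin{theorem}\label{t:nec}
Suppose that $C$ does not satisfy \eqref{e:Q}. Then there exists
$g\in\Gamma_0(\HH)$ with domain $C$ and with the following property. For
every splitting method on $C$, there exists $f\in\Gamma_0(\HH)$ with
domain $C$ such that $f+g$ has a minimizer and the method does not solve
the instance $(f,g)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a family of solvable instances.} By Proposition~\ref{p:Q},
there exist $\chi\in\XX^*$, $p_0\in C$, and a sequence $(c_i)_{i\geq1}$ in
$C$ such that $\|c_i-p_0\|\to0$ and $\chi(c_i-p_0)\not\to0$. After a
translation, $p_0=0$. Take $c'\in C\setminus\{0\}$ and set $p_1=c'/2$.
Since $\pi(c_i)\to0$, we may replace $\chi$ by $\chi-\chi(p_1)\pi$. After
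passing to a subsequence and multiplying $\chi$ by a real number, we then
have
\[
\chi(p_1)=0\qquad\text{and}\qquad(\forall i\geq1)\quad
\|c_i\|\leq4^{-i},\quad|\pi(c_i)|\leq1,\quad\chi(c_i)\geq5.
\]
Take $\rho=\|\pi\|_{\XX^*}+\|\chi\|_{\XX^*}$ and define $g$ by
\eqref{e:g}. For $r\in\{0,1\}$, the points $h_{r,i}=p_r+c_i/2$ belong to
$C$ and converge to $p_r$.

Let $\mathcal T$ be the set of arrays
$t=(t_{r,i})_{r\in\{0,1\},\,i\geq1}$ in $[0,1]$ whose two rows are
nondecreasing. For $t\in\mathcal T$, set $\varphi_r=\lim_it_{r,i}$ and
\[
E(t)=\{(h_{r,i},\,t_{r,i}-2^{-i})\mid r\in\{0,1\},\ i\geq1\}
\cup\{(p_0,\varphi_0),(p_1,\varphi_1)\}.
\]
This set is countable and compact, and we write $f_t=f_{E(t)}$. The
functional $\xi=(\varphi_1-\varphi_0)\pi-\chi$ satisfies \eqref{e:supp},
because
\[
\varphi_0+\xi(h_{r,i})=\varphi_r+\tfrac12\xi(c_i)
\leq1+\tfrac12(1-5)=-1\leq t_{r,i}-2^{-i}.
\]
By Lemma~\ref{l:inst}, $f_t+g$ always has a minimizer, and $p_r$ is the
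only one if $\varphi_r<\varphi_{1-r}$.

\emph{Step 2: each answer depends on finitely many entries.} Let $N\geq1$
and $\|u\|<2^{N-1}$. For $i>N$,
\[
\big(\scal{h_{r,i}}{u}-t_{r,i}+2^{-i}\big)
-\big(\scal{h_{r,N}}{u}-t_{r,N}+2^{-N}\big)
\leq4^{-N}\|u\|-2^{-N-1}\leq0.
\]
Letting $i\to+\infty$ gives the same inequality for $(p_r,\varphi_r)$.
Hence only the indices $i\leq N$ matter in \eqref{e:conj}.

Suppose that $t'\in\mathcal T$ agrees with $t$ for $i\leq N$. Then
$f_t^*=f_{t'}^*$ on the open ball of radius $2^{N-1}$ about $0$, so their
subdifferentials agree on that ball. Recall that
$z=\prox_{\gamma f}x$ if and only if $z\in\partial f^*((x-z)/\gamma)$. We
deduce that
\[
\|x-\prox_{\gamma f_t}x\|<\gamma2^{N-1}\quad\Rightarrow\quad
\prox_{\gamma f_{t'}}x=\prox_{\gamma f_t}x.
\]
Fix a splitting method, and denote by $o_n(t)$ its outputs on $(f_t,g)$.
Only finitely many queries precede $o_n(t)$, and $g$ does not depend on
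$t$. By induction on the steps, for every $t\in\mathcal T$ and $n\in\NN$,
all sufficiently large $N$ satisfy
\begin{equation}\label{e:local}
t'\in\mathcal T\text{ agrees with }t\text{ for }i\leq N
\quad\Rightarrow\quad o_n(t')=o_n(t).
\end{equation}

\emph{Step 3: oscillation.} Suppose that the method solves $(f_t,g)$ for
every $t\in\mathcal T$. Let $t^0$ be the zero array and $n_0=N_0=0$. For
$m\geq1$, let $r_m\in\{0,1\}$ have the parity of $m$. Obtain $t^m$ from
$t^{m-1}$ by changing to $1-2^{-m}$ the entries of row $1-r_m$ with index
$i>N_{m-1}$. All entries of $t^{m-1}$ are at most $1-2^{-(m-1)}$. Hence
$t^m\in\mathcal T$, and $p_{r_m}$ is the only minimizer of $f_{t^m}+g$.
Since $\pi(p_r)=r$, there exists $n_m>n_{m-1}$ such that
\[
|\pi(o_{n_m}(t^m))-r_m|<1/4.
\]
To complete the inductive step, choose $N_m>N_{m-1}$ such that
\eqref{e:local} holds with $(t,n,N)=(t^m,n_m,N_m)$.

The arrays $t^m$ converge entrywise to some $t\in\mathcal T$, which agrees
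with $t^m$ for $i\leq N_m$. Therefore $|\pi(o_{n_m}(t))-r_m|<1/4$ for
every $m\geq1$. So $(o_n(t))_{n\in\NN}$ does not converge weakly, which is
a contradiction.
\end{proof}

Without errors, and with a fixed rule for choosing $N_k$ and the weights,
the algorithm of Theorem~\ref{t:main} is a splitting method. We thus
obtain the announced characterization.

\begin{corollary}
For a nonempty closed convex set $C\subset\HH$, the following are
equivalent.
\begin{enumerate}
\item $C$ satisfies \eqref{e:Q}.
\item For every $q\in\HH$, some splitting method on $C$ converges strongly
to $P_{S_{F+G}}q$ on every instance of Problem~\ref{prob:1}.
\item Some splitting method on $C$ solves every instance $(f,g)$ such that
$f+g$ has a minimizer.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{t:main} gives (i)$\Rightarrow$(ii), the implication
(ii)$\Rightarrow$(iii) is clear, and Theorem~\ref{t:nec} gives
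(iii)$\Rightarrow$(i).
\end{proof}

Lemma~\ref{l:inst} also shows that \eqref{e:Q} is not enough for the
unmodified iteration \eqref{e:DR}.

\begin{proposition}\label{p:DRfails}
Let $\HH=\ell^2(\NN)$, with canonical basis $(e_i)_{i\in\NN}$. Let $\VV$
be the Hilbert space of all $y\in\HH$ such that
$\|y\|_\VV^2=\sum_i(i+1)^2\scal{y}{e_i}^2<+\infty$, and let
$C=\{y\in\VV\mid\|y\|_\VV\leq2\}$. Then $C$ is compact in $\HH$ and
satisfies \eqref{e:Q}. However, for every choice of $\gamma$,
$(\lambda_n)_{n\in\NN}$, and $x_0$, there is an instance of
Problem~\ref{prob:1} on which the sequence $(y_n)_{n\in\NN}$ in
\eqref{e:DR} does not converge weakly to a solution.
\end{proposition}

\begin{proof}
The embedding of $\VV$ in $\HH$ is compact and $\XX=\VV$, which gives the
first claim. Take $p_0=0$ and $p_1=e_0$. Choose $\rho$ so that
$\|\xi\|_{\VV^*}\leq1$ implies $\|\xi\|_{\XX^*}\leq\rho$, and define $g$
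by \eqref{e:g}. Since $C$ is compact, every instance $(f_E,g)$ has a
solution. Denote by $y_n(E)$ the corresponding iterates of \eqref{e:DR}.

Each $y_n(E)$ is continuous in $E$ for the Hausdorff distance. Indeed, if
$E$ and $E'$ are at distance $\delta$, then \eqref{e:conj} gives
$|f_E^*-f_{E'}^*|\leq\delta(1+\|\cdot\|)$. The point
$u=(x-\prox_{\gamma f_E}x)/\gamma$ minimizes
$f_E^*+\frac\gamma2\|\cdot\|^2-\scal{x}{\cdot}$. If $u'$ is the
corresponding point for $E'$, strong convexity yields
$\gamma\|u-u'\|^2\leq\delta(2+\|u\|+\|u'\|)$, so that $u'\to u$ as
$E'\to E$. Since proximity operators are nonexpansive, the continuity of
$y_n$ follows by induction on $n$.

Suppose that $(y_n(E))_{n\in\NN}$ converges weakly to a solution for every
$E$. Let $r_m\in\{0,1\}$ have the parity of $m$, and set
$E_0=\{(p_0,0),(p_1,0)\}$. We construct integers $0=i_0<i_1<\cdots$ and
$0=n_0<n_1<\cdots$ and numbers $\delta_m\in\left]0,2^{-m}\right]$ such
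that the sets
\[
E_m=E_{m-1}\cup\Big\{\Big(p_{r_m}+\frac{e_{i_m}}{i_m+1},\,
-\delta_m\Big)\Big\}
\]
satisfy
\begin{equation}\label{e:osc}
|\pi(y_{n_j}(E_m))-r_j|<1/4\qquad(1\leq j\leq m).
\end{equation}
Given $E_{m-1}$, set $E'=E_{m-1}\cup\{(p_{r_m},-\delta_m)\}$. By
continuity, we can take $\delta_m$ so small that the inequalities with
$j<m$ hold for $E'$. Lemma~\ref{l:inst} applies to $E'$ with
$\varphi_{r_m}=-\delta_m$, $\varphi_{1-r_m}=0$, and
\[
\xi=(\varphi_1-\varphi_0)\pi
-\sum_{1\leq j<m}\delta_j(i_j+1)\scal{\cdot}{e_{i_j}}.
\]
Indeed, $\|\xi\|_{\VV^*}\leq\sum_{j\leq m}\delta_j\leq1$, and
$\varphi_0+\xi$ takes the value $\varphi_r\leq0$ at $p_r$ and the value
$\varphi_{r_j}-\delta_j\leq-\delta_j$ at $p_{r_j}+e_{i_j}/(i_j+1)$. Hence
$p_{r_m}$ is the only solution for $E'$, and some $n_m>n_{m-1}$ satisfies
$|\pi(y_{n_m}(E'))-r_m|<1/4$. The Hausdorff distance between $E_m$ and
$E'$ is at most $1/(i_m+1)$, so \eqref{e:osc} holds if $i_m$ is large
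enough.

The set $E=\bigcup_mE_m$ is countable and compact, and $E_m\to E$. Hence
$|\pi(y_{n_j}(E))-r_j|\leq1/4$ for every $j\geq1$, which contradicts the
weak convergence of $(y_n(E))_{n\in\NN}$.
\end{proof}

We close with some constraint sets in function spaces.

\begin{example}\
\begin{enumerate}
\item Let $\HH=L^2(0,1)$ and let $C$ be the closed unit ball of
$L^p(0,1)$, where $2\leq p\leq+\infty$. Then $\XX=L^p(0,1)$, with an
equivalent norm. The theorem of \cite{BA} applies only when $p=2$.
Theorem~\ref{t:main} applies for every $p<+\infty$. For $p=+\infty$, that
is, for the box constraint $|x|\leq1$, Theorem~\ref{t:nec} shows that no
splitting method solves all instances.
\item Let $\Omega\subset\RR^d$ be nonempty and open, let
$\HH=L^2(\Omega)$, and let
\[
C=\{x\in H^1(\Omega)\mid x\geq0,\ \|x\|_{H^1}\leq1\}.
\]
This set is weakly compact in $H^1(\Omega)$, hence closed in $\HH$. The
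decomposition $x=x^+-x^-$ shows that $\XX=H^1(\Omega)$, which is reflexive
but not closed in $\HH$. Let $F$ satisfy Assumption~\ref{a:1}, let
$f\in\Gamma_0(\HH)$ be finite on $C$, and consider the mixed equilibrium
problem
\[
\text{find}\quad x\in C\quad\text{such that}\quad(\forall y\in C)\quad
F(x,y)+f(y)\geq f(x).
\]
Take $G(x,y)=f(y)-f(x)$, so that $J_{\gamma G}=\prox_{\gamma f+\iota_C}$,
and take $\VV=H^1(\Omega)$ in \eqref{e:test}. Whenever the problem has a
solution, the points $y_{k,n}$ and $z_{k,n}$ in \eqref{e:alg} converge in
$L^2(\Omega)$ to the solution nearest to $q$.
\end{enumerate}
\end{example}

\end{document}
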